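\documentclass[twocolumn]{autart}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Jl}{\underline{J}}
\newcommand{\Ju}{\overline{J}}
\newenvironment{proof}{\textbf{Proof}:}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}

\title{Global Fixed-Time Homogeneous Attitude Control and a Two-Thirds Law for Pointing Accuracy under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Attitude tracking of a fully actuated rigid body is considered under attitude measurement errors of angle at most $\varepsilon<\pi/2$, gyro errors at most $\nu$ and bounded disturbance torques. Only bounds on the inertia and on the reference velocity and acceleration are known. A homogeneous controller with a self-triggered filter is shown to be globally fixed-time input-to-state stable. For a sufficiently large bound $U$ on the post-transient torque, it tracks exactly in the absence of noise, and otherwise its attitude error after a fixed time is at most $\varepsilon+O(\varepsilon^{1/3}(\nu^2/U)^{2/3})$. For a constant reference and positive perturbation levels, no causal controller that is exact without perturbations can improve the exponent of $U$. If the gyro is accurate enough relative to the disturbance, the upper and lower bounds on the excess over $\varepsilon$ agree up to a factor depending only on the ratio of the inertia bounds.
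\end{abstract}

\end{frontmatter}

\section{Introduction}

The orientation of a spacecraft or an aerial vehicle evolves on the group $SO(3)$, whose topology rules out global asymptotic stabilization by continuous static feedback \citep{BB00}. Discontinuous memoryless feedback can be global, but arbitrarily small measurement noise can destroy this property \citep{MT11,MST13}. Robust global designs therefore use hybrid logic, see \citet{MST11}, \citet{Lee15}, \citet{WT22} and, more recently, \citet{MCO26}. Their convergence is asymptotic or exponential.

Non-asymptotic convergence has been obtained by homogeneity and by direct Lyapunov methods. \citet{GV16} combine hysteresis with local homogeneity and prove global finite-time tracking. Fixed-time laws are given by \citet{ZKR20} and by \citet{BKG26}. The latter handles pointing constraints and disturbances, and reaches a neighborhood of the target from almost all admissible states. The work closest to ours is \citet{ZPZ22}. Its main result (Theorem~3 and Corollary~1 there) is a homogeneous feedback of degree $\mu\in[-1,1)$ in exponential coordinates, which gives global finite-time, exponential or (nearly) fixed-time tracking with explicit time estimates.

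That result needs the exact state and the exact inertia. In the accompanying robustness analysis, noise is added to the exponential coordinates while their reset is still triggered by the true state, and the global statement assumes forward completeness. The guarantee obtained is input-to-state stability (ISS), which does not tell how far the resulting error is from the best possible one. Such optimality questions have been answered for scalar differentiators \citep{Lev98,SH23} and studied for the sampled scalar double integrator \citep{ZAFH26}. We know of no corresponding result for attitude control.

This paper strengthens the theorem of \citet{ZPZ22} so that it holds under noise on $SO(3)$ with an accuracy of optimal order. Let $\varepsilon<\pi/2$, $\nu$ and $D$ bound the attitude noise, the gyro noise and the disturbance, and let the eigenvalues of the inertia lie in $[\Jl,\Ju]$. The contributions are the following.
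\begin{itemize}
\item For references with bounded velocity and acceleration, a controller that uses only $\Jl$ and $\Ju$ in place of the inertia is globally fixed-time ISS. Completeness of solutions is proved. Without noise, and with sufficient gain, it rejects the disturbance exactly. The degree $\mu=1$, excluded before, is used for large errors.
\item If the post-transient torque bound $U$ is large enough, then after a fixed time the attitude error exceeds $\varepsilon$ by at most a constant times
\begin{equation}\label{eq:law}
\varepsilon^{1/3}\left(\Ju\nu^2/U\right)^{2/3}.
\end{equation}
\item For a constant reference and $\varepsilon,\nu,D>0$, every causal controller that is exact without perturbations has an excess of order at least $U^{-2/3}$ as $U\to\infty$, even if it knows the inertia. When $\Ju\nu^2\le D\varepsilon$, the whole expression \eqref{eq:law} is optimal up to a factor depending only on $\Ju/\Jl$.
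\end{itemize}

Several ingredients are borrowed. The implicit Lyapunov function and the commutation of two degrees come from \citet{PEP15}, and their use with the impulsive model of \citet{BOMP98} from \citet{ZPZ22}. Hysteretic resets of three-parameter coordinates appear in \citet{GV17}, and quaternion lifting with memory in \citet{MST13}. Integrating the gyro so that the unknown rotation becomes constant is used by \citet{YWM23}. Self-triggered sampling for homogeneous systems is due to \citet{AT10}. Our lower bound compares two indistinguishable motions, as in \citet{ZAFH26}. Its geometry is related to the square-root sensitivity of Chebyshev centers \citep{SV82}. The new elements are the bisection filter, its error estimate and the matching lower bound.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:homo} introduces the homogeneous feedback. Section~\ref{sec:main} contains the filter, the attitude controller and the lower bound. Standard facts about rotations are collected in the Appendix.

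\section*{Notation}
$|\cdot|$ is the Euclidean or the induced norm, and $a_+=\max\{a,0\}$. The closed ball of radius $r$ in $\R^3$ is $\mathbf B[r]$, and $\mathbf e_1,\mathbf e_2$ are the first two basis vectors. We write $x^\wedge y=x\times y$ and $\Exp(x)=\exp(x^\wedge)$. The rotation angle of $R\in SO(3)$ is $\angle R\in[0,\pi]$, and $\dist(R_1,R_2)=\angle(R_1R_2^\top)$. The unit quaternions form the sphere $S^3\subset\R^4$, with identity $\mathbf 1$, arc distance $\angle(p,q)$ and covering map $\mathcal R:S^3\to SO(3)$. The class $\mathcal K$ consists of continuous strictly increasing functions on $[0,\infty)$ vanishing at zero.

\section{Problem statement}\label{sec:prob}

Consider the rigid body
\begin{equation}\label{eq:dyn}
\dot R=R\omega^\wedge,\qquad J\dot\omega=-\omega\times J\omega+M+d,
\end{equation}
with attitude $R\in SO(3)$, body angular velocity $\omega$, control torque $M$ and disturbance $d$. The constant symmetric matrix $J$ satisfies $0\prec\Jl I\preceq J\preceq\Ju I$, and $\kappa=\Ju/\Jl$. The measurements are
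\begin{equation}\label{eq:meas}
Y=NR,\qquad w=\omega+n,\qquad N(t)\in SO(3).
\end{equation}
The perturbations $(N,n,d)$ are called \emph{admissible} if they are measurable and, for all $t\ge0$,
\[
\angle N(t)\le\varepsilon,\qquad |n(t)|\le\nu,\qquad |d(t)|\le D.
\]
The reference $R_d$ is a $C^2$ curve with $\dot R_d=R_d\omega_d^\wedge$.

\begin{definition}\label{def:acc}
A controller has accuracy $E$ at torque $U$ if there is $T$ such that all closed-loop trajectories with admissible perturbations satisfy $\dist(R,R_d)\le E$ and $|M|\le U$ for almost all $t\ge T$.
\end{definition}

The torque is restricted only after $T$, since a bounded torque cannot stop an arbitrarily fast spin in a fixed time. The goal is a stable controller with $E=0$ for $\varepsilon=\nu=0$, and with $E$ as small as possible otherwise.

\section{Homogeneous Stabilization}\label{sec:homo}

For $\xi=(\theta,\omega_e)\in\R^6$ and $\mu<1$, consider the dilation $\dn(s)\xi=(e^{(1-\mu)s}\theta,e^s\omega_e)$. Given a norm in which $\dn$ is monotone, the canonical homogeneous norm of $\xi\ne\zero$ is the solution $V$ of $\|\dn(-\ln V)\xi\|=1$ \citep{Pol20}. For $\mu=1$ the group $\dn$ is no longer a dilation. The equation for $V$ remains solvable, however, if $\theta$ is suitably bounded. This degree is useful because it matches the quadratic term of \eqref{eq:dyn}.

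Fix $\mu\in[-1,0)$ and define, for $s>0$,
\[
g(s)=\max\{s^\mu,s\},\qquad \Psi(s)=s\,g(s).
\]
Let $P(x,y)=|x|^2+x^\top y+|y|^2$ and, for $|\theta|\le3\pi/2$,
\begin{equation}\label{eq:Phi}
\Phi(s,\xi)=P(x,y),\quad x=\frac{g(s)\theta}{2\pi s},\quad y=\frac{\omega_e}{2\pi s}.
\end{equation}
Put $\sigma=x+2y$. Since $4P=3|x|^2+|\sigma|^2=3|y|^2+|2x+y|^2$, the equality $P=1$ implies
\begin{equation}\label{eq:xy}
|x|,|y|\le2/\sqrt3,\qquad |\sigma|,|2x+y|\le2.
\end{equation}

\begin{lemma}\label{lem:V}
For $\xi\neq\zero$ with $|\theta|\le 3\pi/2$, the equation $\Phi(s,\xi)=1$ has a unique root $s=V(\xi)$, and $V(\xi)\le s$ if and only if $\Phi(s,\xi)\le1$. With $V(\zero)=0$, the function $V$ is continuous, locally Lipschitz off the origin and $1$-Lipschitz in $\omega_e$. At the root, both one-sided values of $H=-s\,\partial\Phi/\partial s$ belong to $[7/16,\,4.2]$.
\end{lemma}

\begin{proof}
We have $\Phi\to\infty$ as $s\to0$, and $\Phi\to|\theta|^2/(2\pi)^2\le9/16$ as $s\to\infty$, so a root exists. On a branch $g(s)=s^m$, $m\in\{\mu,1\}$, differentiation at a root gives
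\[
H=2-m+m(|y|^2-|x|^2).
\]
From $4P=3|x+y|^2+|x-y|^2$ we get $\big||y|^2-|x|^2\big|\le|x+y||x-y|\le2/\sqrt3$. Hence $H\in[1.8,4.2]$ for $m=\mu$. For $m=1$ we have $|x|\le3/4$, so $H\in[7/16,2.2]$. Thus $\Phi-1$ crosses zero downwards at every root, which gives uniqueness, the stated equivalence and continuity.

By the implicit function theorem, $V$ is smooth where $V\notin\{0,1\}$. Near $V=1$ it is a continuous selection of two smooth functions. On each branch $|\partial V/\partial\omega_e|=|\sigma|/(2\pi H)<1$.
\end{proof}

For $k>0$ and $V=V(\xi)>0$, define the feedback
\begin{equation}\label{eq:u}
u(\xi)=-k\left(g(V)^2\theta+2g(V)\omega_e\right)=-2\pi k\Psi(V)\sigma.
\end{equation}
It has the form used by \citet{ZPZ22}, with degree $\mu$ for $V\le1$ and degree $1$ for $V\ge1$. By \eqref{eq:xy},
\begin{equation}\label{eq:size}
|\theta|\le8V/g(V),\quad|\omega_e|\le8V,\quad|u|\le4\pi k\Psi(V).
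\end{equation}
We set $u(\zero)=\zero$ for $\mu>-1$ and $u(\zero)=\mathbf B[4\pi k]$ for $\mu=-1$. In the second case the closed loop is a differential inclusion, and all statements concern all its solutions.

\section{Main results}\label{sec:main}

The controller has two parts. The feedback \eqref{eq:u} steers the attitude obtained by integrating the gyro. A filter estimates the slowly drifting offset between that attitude and the true one. We analyze the parts separately, combine them, and then prove the lower bound.

\subsection{Homogeneous Lyapunov function for a perturbed impulsive system}

Let $A(\theta)$ be the inverse right Jacobian \eqref{eq:A}. Consider
\begin{equation}\label{eq:imp}
\begin{aligned}
\dot\theta&=A(\theta)(\omega_e+\tilde n),\\
\dot\omega_e&\in G(t)\,u(\theta,\omega_e+\tilde n)+f(t),
\end{aligned}
\end{equation}
for $|\theta|<3\pi/2$, with the reset
\begin{equation}\label{eq:reset}
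\theta=-\theta^-/3\quad\text{when}\quad|\theta^-|=3\pi/2.
\end{equation}
Here $\theta^-$ is the left limit. The reset changes neither $\Exp(\theta)$ nor $\omega_e$.

\begin{proposition}\label{pr:inner}
Let $G=G^\top$, $I\preceq G\preceq\kappa I$, $|\tilde n|\le\nu$, $F\ge0$ and
\[
k\ge\tfrac12+\left(F+\tfrac35\right)^2,\qquad V_0\ge80\kappa k\nu.
\]
Suppose that, along a solution of \eqref{eq:imp}, \eqref{eq:reset}, $|f|\le2\pi F\Psi(V)$ whenever $V>V_0$. Then $W=\max\{V,V_0\}$ is nonincreasing, the resets do not accumulate, and
\begin{equation}\label{eq:decay}
\dot V\le-\Psi(V)/9\quad\text{a.e. on }\{t:V>V_0\}.
\end{equation}
In particular, $V\le V_0$ for $t\ge9+9/|\mu|$.
\end{proposition}

\begin{proof}
\emph{Effect of noise.} Let $V>V_0$ and $\zeta=\nu/V\le1/(80\kappa k)<1/4$. A tilde marks values at $\tilde\xi=(\theta,\omega_e+\tilde n)$. Lemma~\ref{lem:V} gives $|\tilde V/V-1|\le\zeta$, so $\tilde\xi\ne\zero$. Since $\ln g$ is $1$-Lipschitz in $\ln s$, we have $1-\zeta\le\tilde g/g\le1/(1-\zeta)$. Consequently $|\tilde g/g-1|\le4\zeta/3$ and $|\tilde g^2/g^2-1|\le4\zeta$. Using $g^2|\theta|=2\pi\Psi|x|$, $g|\omega_e|=2\pi\Psi|y|$, $g\nu=\zeta\Psi$ and \eqref{eq:xy}, we obtain
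\begin{equation}\label{eq:du}
\frac{|\tilde u-u|}{2\pi\Psi}\le k\zeta\left(4|x|+\tfrac83|y|+\tfrac4{3\pi}\right)\le9k\zeta.
\end{equation}

\emph{Flows.} For $V\ne1$, differentiating $\Phi(V,\xi)=1$ gives $\dot V=\Psi\Gamma/H$, where
\[
\Gamma=(2x+y)^\top A\Big(y+\frac{\tilde n}{2\pi V}\Big)+\frac{\sigma^\top(G\tilde u+f)}{2\pi\Psi}.
\]
By \eqref{eq:Aprop} and $P(x,y)=1$,
\[
(2x+y)^\top Ay\le2x^\top y+|y|^2=-1+\tfrac12|\sigma|^2+\tfrac12x^\top\sigma.
\]
By \eqref{eq:xy}, \eqref{eq:du} and \eqref{eq:Aprop}, the terms containing $\tilde n$ and $\tilde u-u$ add at most $1.1\zeta+18\kappa k\zeta\le20\kappa k\zeta\le1/4$. Therefore
\[
\Gamma\le-\tfrac34-\left(k-\tfrac12\right)|\sigma|^2+\left(F+\tfrac35\right)|\sigma|\le-\tfrac12.
\]
With $H\le4.2$ this gives \eqref{eq:decay} for $V\neq1$. At almost every time with $V=1>V_0$, the derivative of $\Phi(1,\xi(t))$ equals $\Gamma\le-1/2$. The derivative of an absolutely continuous function vanishes almost everywhere on a level set, so these times form a null set.

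\emph{Resets.} Along flows with $\theta\ne\zero$,
\begin{equation}\label{eq:radial}
\tfrac{d}{dt}|\theta|=\theta^\top(\omega_e+\tilde n)/|\theta|.
\end{equation}
Hence $\omega_e^\top\theta^-\ge-\nu|\theta^-|$ at a reset, since otherwise $|\theta|$ would be decreasing just before it. Evaluate \eqref{eq:Phi} at $\xi^-$ and $s=W^-$. Then $|x|\ge3/4$ because $g(s)\ge s$, and $x^\top y\ge-|x|\nu/(2\pi s)\ge-|x|/2$. It follows that
\[
P(-x/3,y)-P(x,y)=-\tfrac89|x|^2-\tfrac43x^\top y\le0.
\]
By Lemma~\ref{lem:V}, $V\le W^-$ after the reset. So $W$ is nonincreasing.

Between two resets $|\theta|$ must grow by $\pi$. By \eqref{eq:size} and \eqref{eq:radial}, its rate is at most $8W(0)+\nu$, so the resets do not accumulate. The last claim follows from $\int_0^\infty ds/\Psi(s)=1+1/|\mu|$.
\end{proof}

\subsection{A self-triggered bisection filter}\label{sec:filter}

The filter receives a signal $Z(t)\in SO(3)$ and returns $\hat C(t)=\mathcal R(p(t))$ with $p(t)\in S^3$. Its parameters are $\lambda>0$ and $h\in(0,1]$. Step $i$ starts at time $t_i$ from $p_i=p(t_i)$ and proceeds as follows.
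\begin{enumerate}
\item Choose $z_i\in S^3$ with $\mathcal R(z_i)=Z(t_i)$ and $z_i^\top z_{i-1}\ge0$. Put $\ell_i=\angle(p_i,z_i)$.
\item If $\ell_i\le h^2$, set $s_i=\ell_i$ and $\tau_i=h/\lambda$ (a \emph{full step}). Otherwise set $s_i=\ell_i/2$ and $\tau_i=\sqrt{\ell_i}/\lambda$ (a \emph{half step}).
\item Until $t_{i+1}=t_i+\tau_i$, let $p(t)$ be the point of a shortest arc from $p_i$ to $z_i$ at distance $s_iS((t-t_i)/\tau_i)$ from $p_i$, where $S(r)=3r^2-2r^3$.
\end{enumerate}
Ties are broken arbitrarily. The initial state is any phase of a step with index $-1$: the points $p_{-1},z_{-1}$ are arbitrary and $t_{-1}\le0<t_0$. We write $\ell(t)=\ell_i$ on $[t_i,t_{i+1})$.

The reason for stopping halfway is geometric. A long step lets the estimated rotation drift for a long time, but the midpoint of a long chord lies deep inside a ball containing its ends. The proof below balances these two effects.

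During a step $\hat C$ turns about a fixed axis, starting and ending at rest. Its angular velocity, defined by $\frac{d}{dt}\hat C=\omega_C^\wedge\hat C$, is therefore Lipschitz. From $|S'|\le3/2$ and $|S''|\le6$ we get, for every input,
\begin{equation}\label{eq:wC}
|\omega_C|\le3\lambda\min\{1,\sqrt\ell\},\qquad|\dot\omega_C|\le12\lambda^2.
\end{equation}

\begin{proposition}\label{pr:filter}
Let $\lambda=1$, $\nu\le1/50$ and $\varepsilon+\nu<\pi/2$. Let $C(t)\in SO(3)$ be $\nu$-Lipschitz with $\dist(Z,C)\le\varepsilon$, and put $\Delta=\varepsilon^{1/3}\nu^{4/3}+\nu^2+h\nu$. Then, for every initial state and all $t\ge165$,
\begin{equation}\label{eq:filter}
\max\{\dist(\hat C(t),C(t)),\,\ell(t)\}\le\varepsilon+30\Delta.
\end{equation}
Moreover, the left side tends to zero, uniformly in $t\ge0$ and in the inputs, as $\dist(\hat C(0),C(0))+\ell(0)+\varepsilon+\nu\to0$.
\end{proposition}

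\begin{proof}
Put $\rho=\varepsilon/2$ and $v=\nu/2\le0.01$, so that $2\rho+2v<\pi/2$. Every step lasts at most $\sqrt\pi<2$.

\emph{Consistent lifts.} Let $q(t)$ be the continuous lift of $C(t)$ with $\angle(q(t_0),z_0)\le\rho$. It is $v$-Lipschitz. Write $q_i=q(t_i)$. If $\angle(q_{i-1},z_{i-1})\le\rho$, then the lift of $Z(t_i)$ within $\rho$ of $q_i$ is within $2\rho+2v<\pi/2$ of $z_{i-1}$, so it is $z_i$. Thus $\angle(q_i,z_i)\le\rho$ for all $i\ge0$. This is the usual phase unwrapping argument \citep{Itoh82}.

\emph{Entry into a cap.} Let $m_i=q_i^\top p_i$. Since $\angle(p_1,z_0)\le\pi/2$, we have $\angle(p_1,q_1)\le\pi/2+\rho+2v<\pi-\rho$, that is, $m_1>-\cos\rho$. Whenever $m_i>-\cos\rho$, we have $\ell_i<\pi$, and $p_{i+1}$ is either $z_i$ or $(p_i+z_i)/|p_i+z_i|$. Hence
\[
m_{i+1}\ge\min\{\cos\rho,\,(m_i+\cos\rho)/2\}-0.02.
\]
As $\cos\rho>0.7$, we get $m_2\ge-0.02$, $m_3\ge0.32$, $m_4\ge0.49$, and $m_i\ge1/2$ for all $i\ge5$.

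\emph{One step in the cap.} Define
\[
\begin{gathered}
b(t)=|p(t)-q(t)|,\qquad\beta=2\sin(\rho/2),\\
e_i=(b(t_i)-\beta)_+,\qquad\eta=\tfrac32\beta^{1/3}v^{4/3}+2v^2+hv.
\end{gathered}
\]
Then $\eta\le\Delta/2$. Suppose $m_i\ge1/2$, so that $\beta+e_i\le1$. Let $a(s)$ be the unit-speed arc from $p_i$ to $z_i$. Its points are normalized convex combinations of its ends, so $q_i^\top a\ge1/2$. The function $\varphi(s)=|a(s)-q_i|^2$ satisfies $\varphi''=2q_i^\top a\ge1$. Therefore, for $\alpha\in[0,1]$,
\begin{equation}\label{eq:convex}
\begin{aligned}
\varphi(\alpha\ell_i)\le{}&(1-\alpha)(\beta+e_i)^2+\alpha\beta^2\\
&-\alpha(1-\alpha)\ell_i^2/2.
\end{aligned}
\end{equation}
For a full step this gives $b(t)\le\beta+e_i+hv$ and $e_{i+1}\le hv\le\eta$.

For a half step put $\tau=t-t_i\le\sqrt{\ell_i}$. Then $p(t)=a(\alpha\ell_i)$ with $\tau^2/(2\ell_i)\le\alpha\le1/2$, because $S(r)\ge r^2$. The quantity subtracted in \eqref{eq:convex} is thus at least $\tau^2\ell_i/8\ge\tau^4/8$. The other two terms sum to at most $B^2$, where we may take $B=\beta+e_i$ throughout the step and $B=\beta+3e_i/4$ at its end, when $\alpha=1/2$. In both cases $0<B\le1$; positivity follows from $\ell_i>0$. Adding the drift of $q$,
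\[
b(t)\le B-\frac{\tau^4}{16B}+v\tau\le B+\tfrac32B^{1/3}v^{4/3}-\frac{\tau^4}{32},
\]
since the maximum of $v\tau-\tau^4/(32B)$ over $\tau\ge0$ is $\frac32B^{1/3}v^{4/3}$. Young's inequality gives $\frac32e_i^{1/3}v^{4/3}\le e_i/8+2v^2$, whence $\frac32B^{1/3}v^{4/3}\le e_i/8+\eta$. So a half step satisfies
\begin{equation}\label{eq:rec}
e_{i+1}\le\left(\tfrac78e_i+\eta-\tau_i^4/32\right)_+,
\end{equation}
and during a step of either kind
\begin{equation}\label{eq:during}
b(t)\le\beta+\tfrac98e_i+\eta,\qquad b(t)\le1.02.
\end{equation}
The second bound follows from $\varphi\le1$. For either kind of step, $e_{i+1}\le\max\{e_i,16\eta\}$.

\emph{Fixed time.} Let $i_*\le\infty$ be the first index $i\ge5$ with $e_i\le16\eta$. If $i\ge5$ and $i+1<i_*$, then step $i$ is a half step, and \eqref{eq:rec} gives
\[
0<e_{i+1}\le\tfrac{15}{16}e_i-\tau_i^4/32.
\]
Since $e_5\le1$, these indices satisfy $h^4\le\tau_i^4\le32(15/16)^{i-5}$. Hence $i_*$ is finite, also when $\eta=0$, and
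\[
t_{i_*}\le7\sqrt\pi+\frac{32^{1/4}}{1-(15/16)^{1/4}}<165.
\]
For $t\ge t_{i_*}$, \eqref{eq:during} gives $b\le\beta+19\eta$. The function $4\arcsin(b/2)$ equals $\varepsilon$ at $b=\beta$ and has slope below $3$ on $[0,1.02]$. Thus
\[
\dist(\hat C,C)\le2\angle(p,q)\le\varepsilon+57\eta\le\varepsilon+30\Delta.
\]
Together with $\ell_i\le\angle(p_i,q_i)+\rho$, this proves \eqref{eq:filter}.

\emph{Small data.} Let the four quantities in the last claim be small. The lift of $C$ that is close to $p(0)$ stays close to $p(t)$ and to $z_{-1}$ on $[0,t_0]$. By the choice of $z_0$, this lift is $q$. So $m_0\ge1/2$ and $e_0$ is small. The estimates above then apply from $i=0$ and give $e_i\le\max\{e_0,16\eta\}$. The claim follows from \eqref{eq:during}.
\end{proof}

\subsection{Global homogeneous attitude control}

The controller state consists of the filter state and a vector $\theta$ with $|\theta|<3\pi/2$. Define the corrected reference and the scaled measured velocity error by
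\begin{equation}\label{eq:ref}
\begin{gathered}
R_r=\hat C^\top R_d,\qquad\omega_r=\omega_d-R_d^\top\omega_C,\\
\tilde\omega_e=\lambda^{-1}R_r(w-\omega_r).
\end{gathered}
\end{equation}
The vector $\theta$, which is reset by \eqref{eq:reset}, and the filter input $Z$ are given by
\begin{equation}\label{eq:ctrl}
\dot\theta=\lambda A(\theta)\tilde\omega_e,\quad Q=\Exp(\theta)R_r,\quad Z=YQ^\top.
\end{equation}
The torque is
\begin{equation}\label{eq:M}
M\in\Ju\lambda^2R_r^\top u(\theta,\tilde\omega_e),\quad\mu=-1,\quad k=1000\kappa^2.
\end{equation}
The size of the closed-loop error is measured by
\[
\chi=\dist(R,R_d)+\lambda^{-1}|\omega-\omega_d|+|\theta|+\ell.
\]
Below, $V$ is evaluated at $\xi=(\theta,\omega_e)$ with $\omega_e=\lambda^{-1}R_r(\omega-\omega_r)$. The initialization is called \emph{consistent} if $p_{-1}=z_{-1}=\mathbf 1$ and $\Exp(\theta(0))=R(0)R_d^\top(0)$.

\begin{theorem}\label{thm:main}
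Let $|\omega_d|\le\lambda$, $|\dot\omega_d|\le\lambda^2$ and $h\in(0,1]$. Put $T=165/\lambda$ and $\bar\nu=\nu/\lambda$. For all initial states of the body and the controller, and all admissible perturbations, the system \eqref{eq:dyn}, \eqref{eq:meas}, \eqref{eq:ref}--\eqref{eq:M} has a solution. Every maximal solution is defined on $[0,\infty)$ and has the following properties.
\begin{itemize}
\item[(a)] \emph{Fixed-time ISS.} There are $\gamma_1,\gamma_2\in\mathcal K$, independent of the solution and of $\varepsilon,\nu,D\ge0$, such that
\[
\chi(t)\le\gamma_1(\chi(0))+\gamma_2(\varepsilon+\nu+D),\quad t\ge0,
\]
and the term $\gamma_1$ can be omitted for $t\ge T$.
\item[(b)] \emph{Accuracy.} Suppose that
\begin{equation}\label{eq:cond}
D\le\Jl\lambda^2,\quad100\kappa k\bar\nu\le1,\quad\varepsilon+\bar\nu<\pi/2.
\end{equation}
Let $\Delta=\varepsilon^{1/3}\bar\nu^{4/3}+\bar\nu^2+h\bar\nu$. Then, for $t\ge T$ and a constant $c$ depending only on $\kappa$,
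\[
\begin{gathered}
\dist(R,R_d)\le\varepsilon+c\Delta,\\
|\omega-\omega_d|\le c\lambda\sqrt{\varepsilon+\Delta},\qquad|M|\le4\pi k\Ju\lambda^2.
\end{gathered}
\]
\item[(c)] \emph{Exact tracking.} If $\varepsilon=\nu=0$ and $D\le\Jl\lambda^2$, then $R=R_d$ for $t\ge T$. If, in addition, the initialization is consistent, then $\Exp(\theta)=RR_d^\top$, the function $V$ does not increase at resets,
\begin{equation}\label{eq:nominal}
\dot V\le-\tfrac\lambda9\max\{1,V^2\}\quad\text{a.e. while }V>0,
\end{equation}
and $R=R_d$ for $t\ge18/\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
Rescale time by $\lambda$, dividing velocities by $\lambda$ and torques by $\lambda^2$. This preserves the form of all equations, so we assume $\lambda=1$.

\emph{Decomposition.} From \eqref{eq:ref}, $\dot R_r=R_r\omega_r^\wedge$. The matrix $Q$ is continuous at resets, and
\[
\dot Q=Q(R_r^\top\tilde\omega_e+\omega_r)^\wedge=Qw^\wedge.
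\]
Hence $C=RQ^\top$ satisfies $\dot C=-(Rn)^\wedge C$ and is $\nu$-Lipschitz, while $Z=NC$. Also $RR_d^\top=C\,\Exp(\theta)\hat C^\top$ and $\omega-\omega_d=R_r^\top\omega_e-R_d^\top\omega_C$. Therefore
\begin{equation}\label{eq:split}
\begin{aligned}
\big|\dist(R,R_d)-\dist(\hat C,C)\big|&\le|\theta|,\\
\big||\omega-\omega_d|-|\omega_e|\big|&\le3\min\{1,\sqrt\ell\}.
\end{aligned}
\end{equation}
The pair $(\theta,\omega_e)$ obeys \eqref{eq:imp} with $\tilde n=R_rn$, $G=\Ju R_rJ^{-1}R_r^\top$ and
\[
f=R_r\left(\omega_r\times(\omega-\omega_r)-\dot\omega_r+J^{-1}(d-\omega\times J\omega)\right).
\]
Here $I\preceq G\preceq\kappa I$.

\emph{Bound on $f$.} For $\mu=-1$ we have $\Psi=\max\{1,V^2\}$. By \eqref{eq:wC}, $|\omega_r|\le4$ and $|\dot\omega_r|\le1+3+12=16$. By \eqref{eq:size}, $|\omega_e|\le8\sqrt\Psi$ and $|\omega|\le12\sqrt\Psi$. Take $V_0=80\kappa k\nu$ if $D\le\Jl$, and $V_0=\max\{80\kappa k\nu,\sqrt{D/\Jl}\}$ otherwise. For $V>V_0$ we have $D/\Jl\le\Psi$, so
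\[
|f|\le(32+16+1+144\kappa)\Psi\le2\pi\cdot31\kappa\Psi.
\]
Since $\frac12+(31\kappa+\frac35)^2\le1000\kappa^2$, Proposition~\ref{pr:inner} applies with $F=31\kappa$. It gives
\begin{equation}\label{eq:Vb}
V(t)\le\max\{V(0),V_0\},\qquad V(t)\le V_0\ \text{ for }t\ge18.
\end{equation}

\emph{Existence.} Between samples and resets, the right-hand side is locally bounded, measurable in time and upper semicontinuous in the state, with compact convex values. Local solutions therefore exist \citep[\S7]{Fil88}. The state is bounded by \eqref{eq:Vb}, the samples are at least $h$ apart, and the resets do not accumulate. So every solution extends to $[0,\infty)$.

\emph{Claim (b).} Under \eqref{eq:cond}, Proposition~\ref{pr:filter} applies and $V_0=80\kappa k\nu\le80\kappa k\sqrt\Delta$. For $t\ge165$, \eqref{eq:size}, \eqref{eq:split} and \eqref{eq:Vb} give
\[
\begin{aligned}
\dist(R,R_d)&\le\varepsilon+30\Delta+8V_0^2,\\
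|\omega-\omega_d|&\le8V_0+3\sqrt{\varepsilon+30\Delta}.
\end{aligned}
\]
Moreover, $V(\theta,\tilde\omega_e)\le V_0+\nu\le1$, so $|u|\le4\pi k$.

\emph{Claim (a).} Let $a_1(s)$ be the supremum of $\chi(t)$ over $t\ge0$ and all solutions with $\chi(0)+\varepsilon+\nu+D\le s$. Let $a_2(s)$ be its supremum over $t\ge T$ and all solutions with $\varepsilon+\nu+D\le s$. Both are finite by \eqref{eq:split} and \eqref{eq:Vb}, because all terms of $\chi$ except the velocity are bounded a priori. By \eqref{eq:filter} and the proof of (b), $a_2(s)\to0$ as $s\to0$.

By \eqref{eq:split}, $V(0)$ and $\dist(\hat C(0),C(0))$ tend to zero with $\chi(0)$. So \eqref{eq:Vb} and the last claim of Proposition~\ref{pr:filter} give $a_1(s)\to0$ as well. Being nondecreasing, $a_1$ and $a_2$ have majorants in $\mathcal K$. The inequality $a_1(s+s')\le a_1(2s)+a_1(2s')$ completes the argument.

\emph{Claim (c).} The first statement is a case of (b). With a consistent initialization, $Q=R$ and $Z=I$ for all times. The filter then stays at $\mathbf 1$, so $R_r=R_d$. The rest is Proposition~\ref{pr:inner} with $V_0=0$.
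\end{proof}

For any $\varepsilon<\pi/2$, $\nu$ and $D$, the conditions \eqref{eq:cond} hold for large $\lambda$. With an exact gyro, the error bound is exactly $\varepsilon$, although the controller does not use $\varepsilon$. The inequality \eqref{eq:nominal} implies $\dot V\le-\frac\lambda9V^{1+m}$ for every $m\in[-1,1]$. A single controller thus has all three types of convergence in Theorem~3 of \citet{ZPZ22}, with unknown inertia and under disturbances.

The law \eqref{eq:M} is discontinuous at $(\theta,\tilde\omega_e)=\zero$. In the setting of \citet{ZPZ22}, where $J$ is known, one can use a continuous function $u$ (any $\mu>-1$) and drop the bounds on the reference.

\begin{corollary}[Known inertia]\label{cor:known}
Let $\mu\in[-1,0)$, $k\ge1$, $\lambda>0$, $\nu=D=0$ and $\varepsilon<\pi/2$. For any $C^2$ reference, replace \eqref{eq:M} by
\[
M\in J\left[\lambda^2R_r^\top u(\theta,\tilde\omega_e)-\omega_r\times w+\dot\omega_r\right]+w\times Jw.
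\]
Then, from every initial state, $\dist(R,R_d)\le\varepsilon$ for $\lambda t\ge\max\{165,\,9+9/|\mu|\}$. If $\varepsilon=0$ and the initialization is consistent, then $\Exp(\theta)=RR_d^\top$ and $\dot V\le-\frac\lambda9\max\{V^{1+\mu},V^2\}$ a.e. while $V>0$.
\end{corollary}

\begin{proof}
The decomposition in the proof of Theorem~\ref{thm:main} now gives \eqref{eq:imp} with $G=I$ and $f=\tilde n=\zero$. Apply Proposition~\ref{pr:inner} with $F=V_0=0$, Proposition~\ref{pr:filter} with $\Delta=0$, and \eqref{eq:split}.
\end{proof}

\subsection{Optimality of the accuracy}

In this subsection $R_d\equiv I$, and $J$ is fixed. A controller is any causal rule that produces $M$ from $(Y,w)$. It may be dynamic, time-varying or discontinuous, and may know $J,\varepsilon,\nu,D$. Only the following properties are required.
\begin{itemize}
\item[(C1)] A closed-loop trajectory on $[0,t_1]$ extends to $[0,\infty)$ under every admissible continuation of the perturbations.
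\item[(C2)] If a solution of \eqref{eq:dyn} on $[0,t_1]$ with admissible perturbations has the same signals $(Y,w,M)$ as a closed-loop trajectory, then it is a closed-loop trajectory too.
\item[(C3)] Without perturbations, some closed-loop trajectory has $R(t)=I$ for all large $t$.
\end{itemize}
Property (C2) says that the controller sees only the measurements. Property (C3) is what we mean by exactness without perturbations. It holds for every finite-time controller and whenever zero error is an equilibrium. The controller of Theorem~\ref{thm:main} has all three properties.

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon<\pi/2$, $\nu>0$, $D>0$ and $\nu_*=\min\{\nu,(D\varepsilon/\Ju)^{1/2}\}$. There is $c_0$, depending only on $\kappa$, with the following property. If $U\ge c_0\Ju\nu_*^2/\varepsilon$ and a controller satisfying (C1)--(C3) has accuracy $E$ at torque $U$, then
\[
E\ge\varepsilon+\tfrac1{13}\,\varepsilon^{1/3}\left(\Jl\nu_*^2/U\right)^{2/3}.
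\]
\end{theorem}

\begin{proof}
We construct two indistinguishable motions which separate along $\mathbf e_1$ and share a hidden offset along $\mathbf e_2$. The torque will be too small to remove the offset in time. Put
\[
v=\frac{\nu_*}2,\quad\vartheta=\tan\frac\varepsilon2,\quad\delta=\frac{\vartheta^{1/3}}2\Big(\frac{\Jl v^2}{U}\Big)^{2/3}.
\]
Since $\varepsilon/2\le\vartheta\le\varepsilon$, we have $\delta/\varepsilon\le c_0^{-2/3}$. All $o(\cdot)$ terms below refer to $\delta/\varepsilon\to0$ and are uniform in everything except $\kappa$. We take $c_0$ large enough for the resulting inequalities, in particular for $\delta\le\varepsilon/4$. For $|a|\le\delta$,
\begin{equation}\label{eq:cos}
\cos(\tfrac\varepsilon2-a)=\cos\tfrac\varepsilon2\,\big(1+\vartheta a+o(\vartheta\delta)\big).
\end{equation}
Define $\psi\in(0,\varepsilon]$ by $\cos\frac\psi2\cos(\frac\varepsilon2-\delta)=\cos\frac\varepsilon2$. By \eqref{eq:cos}, $\psi^2=8\vartheta\delta(1+o(1))$. Hence $\psi=o(1)$ and $\delta=o(\psi)$. Let $R_*=\Exp(\psi\mathbf e_2)$.

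\emph{Hidden phase.} Follow the trajectory of (C3) past the time $T$ of Definition~\ref{def:acc}, up to a time after which it has $(Y,w,M)=(I,\zero,\zero)$. Keep $M=\zero$. Let the disturbance turn the body about $\mathbf e_2$ from rest at $I$ to rest at $R_*$, slowly enough that $|\omega|\le\nu$ and $|d|\le D$. Then continue in two ways,
\[
R_\pm(t)=\Exp(\pm\phi(t)\mathbf e_1)R_*,\qquad\omega_\pm=\pm\dot\phi R_*^\top\mathbf e_1.
\]
Here $\phi$ starts from rest at zero with $\ddot\phi=v^2/(2\varepsilon-4\delta)$, until the time $t_1$ at which $\phi=\varepsilon-2\delta$ and $\dot\phi=v$. The required disturbance is at most $\Ju(v^2/\varepsilon+v^2)\le3\Ju v^2/\varepsilon\le D$. Also $|\omega_\pm|\le\nu$, and $\angle R_\pm\le\varepsilon$ because
\[
\cos\tfrac{\angle R_\pm}2=\cos\tfrac\phi2\cos\tfrac\psi2\ge\cos\tfrac\varepsilon2.
\]
So $N=R^\top$ and $n=-\omega$ are admissible throughout this phase, and they give $(Y,w)=(I,\zero)$. By (C2), both motions are closed-loop trajectories on $[0,t_1]$.

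\emph{Separation phase.} Let $t_2=t_1+\delta/v$. Using (C1), continue $R_+$ with
\[
d=\zero,\qquad n=-vR_*^\top\mathbf e_1,\qquad N=\Exp(-\varepsilon\mathbf e_1).
\]
This produces signals $(Y,w,M)$ with $|M|\le U$. Continue $R_-$ as the solution of \eqref{eq:dyn} with the same $M$ and $d=\zero$. We claim that these measurements are admissible for $R_-$ on $[t_1,t_2]$.

The norms $|J\omega_\pm|$ grow at rate at most $U$, so
\[
\int_{t_1}^{t_2}|\omega_\pm|\,dt\le L:=\kappa\delta+\frac{U\delta^2}{2\Jl v^2}=\psi\left(\tfrac1{16}+o(1)\right).
\]
The torque cancels in the equation for $\Omega=\omega_+-\omega_-$:
\[
J\dot\Omega=-\Omega\times J\omega_+-\omega_-\times J\Omega.
\]
Gronwall's inequality gives $|\Omega-2vR_*^\top\mathbf e_1|\le2v(e^{2\kappa L}-1)=o(v)$. Since $R_+$ moves by at most $L$, we also get $R_+\Omega=2v\mathbf e_1+o(v)$. The relative attitude $X=R_+R_-^\top$ obeys $\dot X=(R_+\Omega)^\wedge X$. By \eqref{eq:compare},
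\begin{equation}\label{eq:X}
\dist\big(X,\,\Exp(2[\varepsilon-2\delta+v(t-t_1)]\mathbf e_1)\big)=o(\delta).
\end{equation}
Consequently, for $t_1<t\le t_2$,
\[
\begin{aligned}
\dist(Y,R_-)&=\angle(NX)\le\varepsilon-2\delta+o(\delta)\le\varepsilon,\\
|w-\omega_-|&=|\Omega+n|=v+o(v)\le\nu.
\end{aligned}
\]
This proves the claim. By (C2) and (C1), $R_-$ on $[0,t_2]$ is part of a closed-loop trajectory.

\emph{The error at $t_2$.} Let $q_\pm(t)$ be the continuous lifts of $R_\pm$ whose scalar parts equal $\cos\frac\varepsilon2$ at $t_1$. Their paths on $[t_1,t_2]$ have length at most $L/2$, so the scalar parts stay positive. At $t_1$ we have $q_+^\top q_-=\cos(\varepsilon-2\delta)>0$. By \eqref{eq:X}, $\angle X<\pi$ on $[t_1,t_2]$, so this product stays positive and
\[
|q_++q_-|=2\cos(\angle X/4)\ge\sqrt2.
\]
At $t_1$ the sum $q_++q_-$ points along a lift of $R_*$, at angle $\psi/2$ from $\mathbf 1$. Its direction then turns by at most $L$. At $t_2$ this angle is therefore at least $\psi(\frac7{16}+o(1))$, and its cosine is at most $1-\frac{49}{64}\vartheta\delta+o(\vartheta\delta)$. By \eqref{eq:X} and \eqref{eq:cos}, at $t_2$,
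\[
\tfrac12|q_++q_-|=\cos\tfrac\varepsilon2\,\big(1+\tfrac12\vartheta\delta+o(\vartheta\delta)\big).
\]
Multiplying the two estimates, the mean of the scalar parts of $q_\pm(t_2)$ is at most
\[
\cos\tfrac\varepsilon2\,\big(1-\tfrac{17}{64}\vartheta\delta+o(\vartheta\delta)\big)\le\cos\left(\tfrac\varepsilon2+\tfrac\delta4\right),
\]
where we used \eqref{eq:cos} and $17/64>1/4$. So one of the two motions has $\angle R(t_2)\ge\varepsilon+\delta/2$. As $t_2>T$, we conclude that $E\ge\varepsilon+\delta/2$. Finally, $\vartheta\ge\varepsilon/2$ gives
\[
\delta/2\ge2^{-11/3}\varepsilon^{1/3}(\Jl\nu_*^2/U)^{2/3},
\]
and $2^{-11/3}>1/13$.
\end{proof}

Both motions start from the same initial state, so the bound also holds for controllers that are only local. Let $E^*(U)$ be the infimum of the accuracies at torque $U$ over all controllers satisfying (C1)--(C3).

\begin{corollary}[Two-thirds law]\label{cor:law}
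Let $R_d\equiv I$, $0<\varepsilon<\pi/2$ and $\nu,D>0$. Then $E^*(U)-\varepsilon$ is of exact order $U^{-2/3}$ as $U\to\infty$. Moreover, there is $c_1$, depending only on $\kappa$, such that
\[
\frac1{c_1}\le\frac{E^*(U)-\varepsilon}{\varepsilon^{1/3}(\Ju\nu^2/U)^{2/3}}\le c_1
\]
whenever $\Ju\nu^2\le D\varepsilon$ and $U\ge c_1D/(\pi-2\varepsilon)^2$. The upper bounds are achieved by the controller of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Choose $\lambda$ from $U=4\pi k\Ju\lambda^2$ and take $h=\bar\nu$. For large $U$, the conditions \eqref{eq:cond} hold and $\bar\nu^2\le\varepsilon$. Then
\[
\Delta\le3\varepsilon^{1/3}\bar\nu^{4/3}=3\varepsilon^{1/3}(4\pi k\Ju\nu^2/U)^{2/3},
\]
and Theorems~\ref{thm:main}(b) and \ref{thm:lower} give the first claim.

Under the hypotheses of the second claim, $\nu_*=\nu$ and
\[
\bar\nu^2\le\frac{4\pi k\varepsilon(\pi-2\varepsilon)^2}{c_1},\qquad\frac{\Ju\nu^2}{\varepsilon}\le D\le\frac{\pi^2U}{c_1}.
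\]
If $c_1$ is large in terms of $\kappa$, these inequalities imply \eqref{eq:cond}, $\bar\nu^2\le\varepsilon$ and the hypothesis of Theorem~\ref{thm:lower}. The same two theorems finish the proof.
\end{proof}

\section{Conclusion}

Global fixed-time homogeneous attitude tracking has been extended to unknown inertia with known bounds, bounded disturbances and measurement noise on $SO(3)$. For a constant reference, positive perturbation levels and attitude noise $\varepsilon<\pi/2$, the best guaranteed error approaches $\varepsilon$ at the rate $U^{-2/3}$ in the post-transient torque bound. The proposed controller attains this rate.

The constants in the upper bound were chosen for short proofs and are too conservative to serve as tuning rules. No numerical study is reported. The sharp constant in Corollary~\ref{cor:law} is not determined, nor is the optimal dependence on $\varepsilon$, $\nu$ and $D$ when $\Ju\nu^2>D\varepsilon$.

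\section*{Appendix: rotations and unit quaternions}

The function $\dist$ is a bi-invariant metric on $SO(3)$, in which a curve with angular velocity $\omega$ has speed $|\omega|$. If $\dot X_j=a_j^\wedge X_j$, $j=1,2$, then $X_2^\top X_1$ has speed $|a_1-a_2|$. Hence, for $t\ge s$,
\begin{equation}\label{eq:compare}
\begin{aligned}
\dist(X_1(t),X_2(t))\le{}&\dist(X_1(s),X_2(s))\\
&+\textstyle\int_s^t|a_1-a_2|\,d\tau.
\end{aligned}
\end{equation}

For $|\theta|<2\pi$, the equation $\frac d{dt}\Exp(\theta)=\Exp(\theta)a^\wedge$ is equivalent to $\dot\theta=A(\theta)a$, where $A(\zero)=I$ and
\begin{equation}\label{eq:A}
A(\theta)=I+\tfrac12\theta^\wedge+\left(1-\tfrac{|\theta|}2\cot\tfrac{|\theta|}2\right)\frac{(\theta^\wedge)^2}{|\theta|^2}.
\end{equation}
This matrix fixes $\theta$ and acts on the orthogonal plane as $\frac{|\theta|}2\cot\frac{|\theta|}2\,I+\frac12\theta^\wedge$, a map of norm $\frac{|\theta|}2/\sin\frac{|\theta|}2$. For $|\theta|\le3\pi/2$ and $y\in\R^3$ it follows that
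\begin{equation}\label{eq:Aprop}
\theta^\top A=\theta^\top,\qquad y^\top Ay\le|y|^2,\qquad|A|\le3.34.
\end{equation}

The map $\mathcal R$ sends $\pm(\cos\frac\phi2,\,e\sin\frac\phi2)$, $|e|=1$, to $\Exp(\phi e)$. It doubles the lengths of curves and maps great circles to rotations about a fixed axis. For $p,q\in S^3$,
\[
\begin{gathered}
\dist(\mathcal R(p),\mathcal R(q))=2\arccos|p^\top q|,\\
\angle(p,q)=2\arcsin(|p-q|/2).
\end{gathered}
\]

\begin{thebibliography}{99}

\bibitem[Anta and Tabuada(2010)]{AT10}
A. Anta and P. Tabuada. To sample or not to sample: self-triggered control for nonlinear systems. \emph{IEEE Trans. Automat. Control}, 55:2030--2042, 2010.

\bibitem[Barman et~al.(2026)]{BKG26}
S. Barman, S.~R. Kumar and R. Gupta. Geometric fixed-time sliding mode control for constrained attitude tracking on SO(3). arXiv:2609.01211, 2026.

\bibitem[Bharadwaj et~al.(1998)]{BOMP98}
S. Bharadwaj, M. Osipchuk, K.~D. Mease and F.~C. Park. Geometry and inverse optimality in global attitude stabilization. \emph{J. Guid. Control Dyn.}, 21:930--939, 1998.

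\bibitem[Bhat and Bernstein(2000)]{BB00}
S.~P. Bhat and D.~S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. \emph{Systems Control Lett.}, 39:63--70, 2000.

\bibitem[Filippov(1988)]{Fil88}
A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem[Gui and Vukovich(2016)]{GV16}
H. Gui and G. Vukovich. Global finite-time attitude tracking via quaternion feedback. \emph{Systems Control Lett.}, 97:176--183, 2016.

\bibitem[Gui and Vukovich(2017)]{GV17}
H. Gui and G. Vukovich. Robust switching of modified Rodrigues parameter sets for saturated global attitude control. \emph{J. Guid. Control Dyn.}, 40(6), 2017.

\bibitem[Itoh(1982)]{Itoh82}
K. Itoh. Analysis of the phase unwrapping algorithm. \emph{Applied Optics}, 21:2470, 1982.

\bibitem[Lee(2015)]{Lee15}
T. Lee. Global exponential attitude tracking controls on SO(3). \emph{IEEE Trans. Automat. Control}, 60:2837--2842, 2015.

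\bibitem[Levant(1998)]{Lev98}
A. Levant. Robust exact differentiation via sliding mode technique. \emph{Automatica}, 34:379--384, 1998.

\bibitem[Martins et~al.(2026)]{MCO26}
L. Martins, C. Cardeira and P. Oliveira. Robust global position and heading tracking on SE(3) via saturated hybrid feedback. arXiv:2603.18069, 2026.

\bibitem[Mayhew and Teel(2011)]{MT11}
C.~G. Mayhew and A.~R. Teel. On the topological structure of attraction basins for differential inclusions. \emph{Systems Control Lett.}, 60:1045--1050, 2011.

\bibitem[Mayhew et~al.(2011)]{MST11}
C.~G. Mayhew, R.~G. Sanfelice and A.~R. Teel. Quaternion-based hybrid control for robust global attitude tracking. \emph{IEEE Trans. Automat. Control}, 56:2555--2566, 2011.

\bibitem[Mayhew et~al.(2013)]{MST13}
C.~G. Mayhew, R.~G. Sanfelice and A.~R. Teel. On path-lifting mechanisms and unwinding in quaternion-based attitude control. \emph{IEEE Trans. Automat. Control}, 58:1179--1191, 2013.

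\bibitem[Polyakov(2020)]{Pol20}
A. Polyakov. \emph{Generalized Homogeneity in Systems and Control}. Springer, 2020.

\bibitem[Polyakov et~al.(2015)]{PEP15}
A. Polyakov, D. Efimov and W. Perruquetti. Finite-time and fixed-time stabilization: implicit Lyapunov function approach. \emph{Automatica}, 51:332--340, 2015.

\bibitem[Seeber and Haimovich(2023)]{SH23}
R. Seeber and H. Haimovich. Optimal robust exact differentiation via linear adaptive techniques. \emph{Automatica}, 148:110725, 2023.

\bibitem[Szeptycki and Van~Vleck(1982)]{SV82}
P. Szeptycki and F.~S. Van Vleck. Centers and nearest points of sets. \emph{Proc. Amer. Math. Soc.}, 85:27--31, 1982.

\bibitem[Wang and Tayebi(2022)]{WT22}
M. Wang and A. Tayebi. Hybrid feedback for global tracking on matrix Lie groups SO(3) and SE(3). \emph{IEEE Trans. Automat. Control}, 67, 2022. arXiv:2012.12470.

\bibitem[Yi et~al.(2023)]{YWM23}
B. Yi, L. Wang and I.~R. Manchester. Attitude estimation from vector measurements: necessary and sufficient conditions and convergent observer design. \emph{IEEE Trans. Automat. Control}, 68, 2023.

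\bibitem[Zapf et~al.(2026)]{ZAFH26}
M. Zapf, B. Andritsch, L. Fridman and M. Horn. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863, 2026.

\bibitem[Zhou et~al.(2022)]{ZPZ22}
Y. Zhou, A. Polyakov and G. Zheng. Generalized homogeneous rigid-body attitude control. arXiv:2210.01530, 2022.

\bibitem[Zou et~al.(2020)]{ZKR20}
A.-M. Zou, K.~D. Kumar and A.~H.~J. de Ruiter. Fixed-time attitude tracking control for rigid spacecraft. \emph{Automatica}, 113:108792, 2020.

\end{thebibliography}
\end{document}
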